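# Exact time discretization for the Continuous Energy-Constrained Scheduling Problem: a dichotomy for identical furnaces with non-negative efficiency intercept

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Continuous Energy-Constrained Scheduling Problem, non-preemptive tasks with time windows share a resource of capacity $B$ at rates that vary over time, and the total consumption is minimized. Integer data may force fractional start times. This paper asks when a fixed refinement of the time grid is nevertheless sufficient. We answer this question for identical furnaces: all tasks have the same integer rate bounds $1\le \ell\le u\le B$ and the same efficiency function $f(b)=ab+c$, with integers $a\ge1$ and $c\ge0$. The capacity, time windows and energy requirements are integers. If one of three explicit arithmetic conditions holds, every feasible instance has an optimal solution whose start and end times have denominators at most $f(u)^3$, whatever the number $n$ of tasks. Otherwise, the denominators needed in the worst case are $2^{\Theta(n)}$, even for feasibility. For example, with $B=10$, $\ell=3$ and $f(b)=b$, a fixed grid suffices for $u=7$, but not for $u=6$ or $u=8$.

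*Keywords:* continuous scheduling, continuous resources, time-indexed formulations, time discretization, total unimodularity

## 1. Introduction

Resource-constrained scheduling problems with fixed integer durations can usually be solved on the integer time grid without loss. This changes when the duration of a task depends on the amount of resource allocated to it. In this paper, we study how fine the grid has to be for the continuous energy-constrained scheduling problem (CECSP), in the form considered by Nattaf, Horváth, Kis, Artigues and Lopez [9].

An instance consists of a capacity $B$ and a set $\mathcal A$ of $n$ tasks. Task $i$ has a window $[r_i,d_i]$, an energy requirement $W_i>0$, rate bounds $b_i^{min}\le b_i^{max}$ and an efficiency function $f_i$. A solution specifies start times $st_i$, end times $et_i$ and measurable rates $b_i(t)$ such that

$$r_i\le st_i<et_i\le d_i \qquad \forall i\in\mathcal A \tag{1}$$

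$$b_i^{min}\le b_i(t)\le b_i^{max}\qquad \forall i\in\mathcal A,\ \forall t\in[st_i,et_i[ \tag{2}$$

$$b_i(t)=0\qquad \forall i\in\mathcal A,\ \forall t\notin[st_i,et_i[ \tag{3}$$

$$\int_{st_i}^{et_i}f_i(b_i(t))\,dt=W_i\qquad \forall i\in\mathcal A \tag{4}$$

$$\sum_{i\in\mathcal A}b_i(t)\le B\qquad \forall t. \tag{5}$$

Task $i$ is *active* on $[st_i,et_i[$. The objective is to minimize the consumption $\sum_i\int b_i(t)\,dt$.

**Example 1.** Let $B=4$, and let every task have rate bounds $2$ and $3$ and efficiency function $f(b)=b$. Table 1 gives five tasks and a solution. A task runs at rate 3 when it is alone, and at rate 2 otherwise.

| $i$ | $r_i$ | $d_i$ | $W_i$ | $st_i$ | $et_i$ |
|---|---|---|---|---|---|
| 1 | 0 | 1 | 1 | 0 | 1/2 |
| 2 | 0 | 2 | 4 | 0 | 7/4 |
| 3 | 1 | 3 | 5 | 1 | 3 |
| 4 | 2 | 4 | 3 | 11/4 | 4 |
| 5 | 3 | 4 | 1 | 7/2 | 4 |

*Table 1: An instance and a solution*

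We will see that $st_4=11/4$ in every solution. Each additional pair of tasks can double the denominator.

The CECSP models the supply of power to the furnaces of a foundry [1]. Both time-indexed and event-based mixed integer linear programs (MILPs) have been proposed for it [7, 8]. Their authors have pointed out that an instance may have only non-integer solutions, which a model with unit periods cannot reach. The event-based on/off model is strengthened in [9], where the time-indexed model still serves to generate instances. It is natural to ask whether the defect of the latter can be repaired: *for given equipment, is there one time step that is exact for every set of tasks?* To our knowledge, this question has not been studied.

We consider identical furnaces. A *configuration* is a tuple of integers $\Pi=(B,\ell,u,a,c)$ with $1\le\ell\le u\le B$, $a\ge1$ and $c\ge0$. In an *instance of* $\Pi$, every task has $b_i^{min}=\ell$, $b_i^{max}=u$ and $f_i(b)=f(b)=ab+c$, while $r_i,d_i,W_i$ are integers. The model of [9] also allows $c<0$, which we do not treat. All the experiments reported there have non-negative intercepts.

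At most $K:=\lfloor B/\ell\rfloor$ tasks can be active simultaneously. We prove that a fixed time step is exact for all instances of $\Pi$ if and only if one of the following conditions holds:

- **(T1)** $(K-1)u+\ell\le B$;
- **(T2)** $c=0$, and $\ell$ divides both $u$ and $B$;
- **(T3)** $c=0$, $B\le 2u$, and $\ell$ divides $B-u$.

For every other configuration, the step has to be exponentially small in $n$.

Two lines of earlier work are close to ours. The first derives integrality from network flows, as in Horn's model for preemptive scheduling [6]; see Baptiste *et al.* [2] for further integrality results. Brouwer *et al.* [3] use such a flow to decide feasibility of the CECSP without minimum rates or efficiency functions. We borrow the idea of rounding the work done in each period. The difficulty in our case is to recover a non-preemptive solution that respects the minimum rates.

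The second line concerns the shortest interval between two events of an optimal preemptive schedule. Sauer and Stone [10], Coffman *et al.* [5] and Chen *et al.* [4] show that this interval can be exponentially small for precedence-constrained jobs. Our instances involve neither preemption nor precedence constraints, and we determine exactly which configurations produce the phenomenon.

Section 2 gives a general upper bound and the rounding tools. Section 3 treats conditions (T1)–(T3), and Section 4 treats the remaining configurations. Section 5 states the resulting dichotomy and its consequences for MILP formulations.

## 2. Denominators and rounding

The *denominator* of a solution is the largest denominator of its start and end times, written in lowest terms. It is infinite if one of these times is irrational. Let $D_\Pi(n)$ be the least $D$ such that every feasible instance of $\Pi$ with at most $n$ tasks has an optimal solution of denominator at most $D$. Constants in asymptotic notation may depend on $\Pi$.

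Multiplying all rates by $a$ turns $\Pi$ into $(aB,a\ell,au,1,c)$. This preserves the start and end times, $K$, $f(u)$ and conditions (T1)–(T3). Hence, **we assume $a=1$ in Sections 2–4**, and we write

$$\alpha:=\ell+c,\qquad \beta:=u+c.$$

By (4), the consumption equals $\sum_iW_i-c\sum_i(et_i-st_i)$. Thus every solution is optimal if $c=0$, and the optimal solutions are those of maximum total duration if $c>0$.

### 2.1. A general upper bound

The following proof uses the linear program obtained from an event-based model [8, 9] by fixing the order of the events.

**Proposition 1.** *For every configuration, each feasible instance has an optimal solution, and $D_\Pi(n)\le 2^{O(n)}$.*

*Proof.* Take a solution with distinct start and end times $t_1<\dots<t_E$, where $E\le2n$. Write $st_i=t_{s(i)}$ and $et_i=t_{s'(i)}$. For $s(i)\le e<s'(i)$, let $b_{ie}$ be the consumption of task $i$ in $[t_e,t_{e+1}[$. With $\Delta_e=t_{e+1}-t_e$, we have

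$$\Delta_e\ge0,\qquad r_i\le t_{s(i)},\qquad t_{s'(i)}\le d_i,\qquad \ell\Delta_e\le b_{ie}\le u\Delta_e,\qquad \sum_i b_{ie}\le B\Delta_e,$$

$$\sum_e b_{ie}+c\,(t_{s'(i)}-t_{s(i)})=W_i .$$

For fixed $s$ and $s'$, this system defines a polytope in the variables $t_e$ and $b_{ie}$. Each of its points gives a solution of consumption $\sum b_{ie}$, using the rates $b_{ie}/\Delta_e$ when $\Delta_e>0$. There are finitely many such polytopes, so a vertex of one of them is optimal.

There are at most $2n(K+1)$ variables. The coefficient vector of each inequality has $1$-norm at most $3B$. That of the equation of task $i$ has $1$-norm $n_i+2c\le 2^{n_i}(1+c)$, where $n_i=s'(i)-s(i)$ and $\sum_in_i\le2nK$. By Hadamard's inequality, every subdeterminant is at most $2^{O(n)}$ in absolute value. Cramer's rule completes the proof. □

### 2.2. Rounding the energy received in each period

Fix a solution. For an integer $\tau$, *period* $\tau$ is the interval $[\tau,\tau+1[$. Let $\mathcal A_\tau$ be the set of tasks active at some time in this period, and let $w_{i\tau}$ be the energy received there by $i\in\mathcal A_\tau$. We write $w_\tau(F)=\sum_{i\in F}w_{i\tau}$.

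For each $\tau$, choose a laminar family $\mathcal F_\tau$ of subsets of $\mathcal A_\tau$ that contains $\mathcal A_\tau$ and all singletons. (A family is laminar if any two members are disjoint or nested.) A *rounding* is an integer vector $\bar w$, indexed like $w$, such that

$$\sum_\tau \bar w_{i\tau}=W_i\quad\forall i,\qquad \lfloor w_\tau(F)\rfloor\le \bar w_\tau(F)\le\lceil w_\tau(F)\rceil\quad\forall\tau,\ \forall F\in\mathcal F_\tau. \tag{6}$$

In particular, a rounding preserves every integer bound on $w_\tau(F)$ for $F\in\mathcal F_\tau$.

**Lemma 1.** *The vector $w$ is a convex combination of roundings.*

*Proof.* The constraints in (6) correspond to two laminar families on the set of pairs $(i,\tau)$. The incidence matrix of the union of two laminar families is totally unimodular [11, Theorem 41.11]. So the real solutions of (6) form an integral polytope, which contains $w$. □

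### 2.3. Lanes

The following construction is used in Sections 3.1 and 3.3. We first *stretch* the instance, multiplying all $r_i,d_i,W_i$ by $\beta$. This multiplies the times in a solution by $\beta$ and leaves the rates unchanged. Every task now lasts at least one time unit. Hence each task of $\mathcal A_\tau$ is of one of three kinds:

- a *through* task is active during the whole period;
- an *ending* task is active on a proper prefix of the period;
- a *starting* task is active on a proper suffix of the period.

Given a rounding, a *realization* of period $\tau$ is a schedule of this period that respects the rate bounds and the capacity and delivers $\bar w_{i\tau}$ to each task $i$. It must keep through tasks active throughout, ending tasks on a prefix and starting tasks on a suffix. A prefix or suffix may now be empty or be the whole period.

**Observation 1.** Realizations of all periods together form a solution.

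*Proof.* Each task receives $W_i>0$. It is active on a suffix of its first period, on all intermediate periods and on a prefix of its last period, and hence on an interval. These periods lie in its window, since $r_i$ and $d_i$ are integers. □

We can therefore treat each period separately, and we drop the index $\tau$. A *lane* is either a single through task, or a possibly empty set with at most one ending task and at most one starting task. We will partition the tasks of the period into $K$ lanes and include these lanes in $\mathcal F$.

After rounding, a lane $G$ is *heavy* if $\bar w(G)\ge\alpha$, and *light* otherwise. The lane of a through task is heavy. Lanes are scheduled as follows.

- In a light lane, each task $i$ runs at rate $\ell$ on a prefix or a suffix, according to its kind, of length $\bar w_i/\alpha$. The two intervals are disjoint.
- A heavy lane receives a rate profile on the whole period, with values in $[\ell,u]$, which delivers energy $\bar w(G)$. A through task follows this profile. In any other heavy lane, the ending task follows it until it has received its energy, and the starting task follows it afterwards.

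To obtain a realization, it remains to choose the profiles so that the capacity is respected.

## 3. Configurations with bounded denominators

In this section we treat the three conditions in turn. Only the first allows $c>0$, so only there does the objective play a role.

### 3.1. Capacity that binds only when all lanes are active

**Theorem 1.** *If (T1) holds, then $D_\Pi(n)\le\beta^2$.*

*Proof.* Take an optimal solution of the stretched instance. In each period, the activity intervals form an interval graph with clique number at most $K$. A $K$-colouring partitions the tasks into $K$ lanes, each consisting of tasks that do not overlap. Let $\mathcal F$ consist of the lanes, the singletons and the whole set.

Each lane receives energy at most $\beta$, and all lanes together receive at most $B+cK$. Every rounding satisfies the same bounds. Give each heavy lane $G$ the constant rate $\bar w(G)-c\in[\ell,u]$. If all $K$ lanes are heavy, the total rate is at most $B$. Otherwise, it is at most $(K-1)u+\ell\le B$. So every rounding yields a solution, whose denominator is at most $\beta$.

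Now let $\varphi(x)=\min\{1,x/\alpha\}$. The total activity time of lane $G$ is at most $\varphi(w(G))$ in the original solution, and exactly $\varphi(\bar w(G))$ in the new one. Since $\alpha$ is an integer, $\varphi$ is affine between consecutive integers. Thus, in the convex combination of Lemma 1, the average of $\varphi(\bar w(G))$ is $\varphi(w(G))$. Summing over all lanes and periods, we see that some rounding does not decrease the total duration. The corresponding solution is optimal.

Undoing the stretching multiplies the denominator by at most $\beta$. □

### 3.2. Rates that are multiples of the minimum rate

For condition (T2), the maximum rates may even depend on the task.

**Theorem 2.** *Consider a feasible instance with integer data in which $f_i(b)=b$ and $b_i^{min}=\ell\ge1$ for all $i$. If $\ell$ divides $B$ and every $b_i^{max}$, then some optimal solution has all its start and end times in $\frac1\ell\mathbb Z$. In particular, (T2) implies $D_\Pi(n)\le\ell$.*

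*Proof.* Multiply times by $\ell$ and divide rates by $\ell$. The energies are unchanged, so we may assume $\ell=1$. Take a solution and a rounding, where $\mathcal F_\tau$ consists of $\mathcal A_\tau$ and the singletons. Run task $i$ at rate $\bar w_{i\tau}$ in every period with $\bar w_{i\tau}>0$.

These rates lie in $[1,b_i^{max}]$ and sum to at most $B$ in each period. Moreover, $w_{i\tau}\ge1$, and hence $\bar w_{i\tau}\ge1$, in every period strictly between the first and the last period of task $i$. Thus the task is not preempted. It stays in its window and receives $W_i$. □

### 3.3. Capacity at most twice the maximum rate

Under (T3), constant profiles may violate the capacity, and the lanes have to be chosen more carefully.

**Theorem 3.** *If (T3) holds, then $D_\Pi(n)\le \ell u^2$.*

*Proof.* Here $\alpha=\ell$ and $\beta=u$. Write $B=u+h\ell$ with an integer $h\ge0$, and note that $K\ge h+1$. Take a solution of the stretched instance and fix a period.

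*Choice of the lanes.* Let $p$ be the number of through tasks, and let $k=\max\{h+1-p,0\}$. Number the ending tasks $E_1,E_2,\dots$ by non-increasing end time, and the starting tasks $S_1,S_2,\dots$ by non-decreasing start time. Each list has at most $K-p$ members, since its members are simultaneously active with the through tasks. The $K$ lanes are the $p$ through tasks and the sets

$$P_j=\{E_j,S_{k+1-j}\}\quad(1\le j\le k),\qquad P_j=\{E_j,S_j\}\quad(k<j\le K-p),$$

where tasks that do not exist are omitted.

Call $P_1,\dots,P_k$, together with $\min\{p,h+1\}$ of the through tasks, the *main* lanes. There are $h+1$ main lanes. Let $T$ be the union of the other lanes. We claim that

$$w(G\cup T)\le u\qquad\text{for every main lane }G. \tag{7}$$

At any given time, the active ending and starting tasks are $E_1,\dots,E_x$ and $S_1,\dots,S_y$ for some $x,y\ge0$. We distinguish two cases.

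- If $x+y\ge k$, every $j\le k$ satisfies $j\le x$ or $k+1-j\le y$. So every main lane has an active task. The $h$ main lanes other than $G$ use at least $h\ell$, which leaves at most $u$ for $G\cup T$.
- If $x+y<k$, then $k\ge1$, so $T$ contains no through task. No task of $T$ is active, and no main lane has two active tasks. Again $G\cup T$ uses at most $u$.

Integrating over the period proves (7).

*Rounding.* Let $G_1$ be a main lane maximizing $w(G_1)$. Let $\mathcal F$ consist of the singletons, the lanes, $G_1\cup T$ and the whole set. This family is laminar, and every rounding satisfies

$$\sum_G\bar w(G)\le B,\qquad \bar w(G_1\cup T)\le u,\qquad \bar w(G)\le\bar w(G_1)+1\ \text{ for every main lane }G. \tag{8}$$

*Choice of the profiles.* Split the period into $\ell$ equal parts, indexed by $v$. A light lane $G$ is active on exactly $\bar w(G)$ parts, and a heavy lane on all $\ell\le\bar w(G)$ parts. Let $N_v\le K$ be the number of lanes active on part $v$, and put $\sigma_v=B-\ell N_v\ge0$.

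We give each heavy lane $G$ the rate $\ell+\xi_{Gv}$ on part $v$, where we need

$$0\le \xi_{Gv}\le u-\ell,\qquad \sum_G\xi_{Gv}\le \sigma_v,\qquad \sum_v\xi_{Gv}=\ell(\bar w(G)-\ell).$$

This is a transportation problem with integer data. By the max-flow min-cut theorem, it has an integer solution provided that every set $J$ of heavy lanes satisfies

$$\sum_{G\in J}\ell(\bar w(G)-\ell)\le\sum_v\min\{\sigma_v,\ |J|(u-\ell)\}. \tag{9}$$

Counting the active parts of each lane and using (8), we obtain

$$\sum_{G\text{ heavy}}\ell(\bar w(G)-\ell)=\ell\sum_G\bar w(G)-\ell\sum_vN_v\le\sum_v\sigma_v. \tag{10}$$

If there are at least two heavy lanes, then $B\le2u$ gives

$$\sigma_v\le B-2\ell\le2(u-\ell)\qquad\forall v. \tag{11}$$

So (9) follows from (10) when $|J|\ge2$.

Now let $J=\{G\}$, and write $z^+=\max\{z,0\}$. Since $B=u+h\ell$, we have $\min\{\sigma_v,u-\ell\}=u-\ell-\ell(N_v-h-1)^+$. The right-hand side of (9) is therefore $\ell(\Gamma-\ell)$, where

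$$\Gamma:=u-\sum_v(N_v-h-1)^+$$

is an integer. We have to show that $\bar w(G)\le\Gamma$.

Suppose first that $G\subseteq G_1\cup T$. Only $h$ lanes lie outside $G_1\cup T$. Hence $(N_v-h-1)^+$ is at most the number of lanes in $G_1\cup T$, other than $G$, that are active on part $v$. Each lane $G'$ is active on at most $\bar w(G')$ parts, so

$$\sum_v(N_v-h-1)^+\le\bar w(G_1\cup T)-\bar w(G)\le u-\bar w(G),$$

as required.

Suppose finally that $G$ is a main lane other than $G_1$. If $\bar w(G)=\ell$, then (9) is trivial. Otherwise, $G_1$ is also heavy by (8). By (11), $\sigma_v\le2\min\{\sigma_v,u-\ell\}$, so (10) gives $\bar w(G)+\bar w(G_1)\le2\Gamma$. With (8), this yields $2\bar w(G)\le2\Gamma+1$. Since $\bar w(G)$ and $\Gamma$ are integers, $\bar w(G)\le\Gamma$.

Thus every period has a realization. The start and end times in a light lane are multiples of $1/\ell$. In a heavy lane, the energy delivered up to the beginning of any part is a multiple of $1/\ell$. A change of task in a part of integer rate $b\le u$ therefore occurs at a multiple of $1/(\ell b)$. Undoing the stretching gives a denominator of at most $\ell u^2$. □

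## 4. Configurations with exponential denominators

In this section we assume that none of (T1)–(T3) holds. We use auxiliary tasks to leave a suitable residual capacity, and then extend Example 1.

### 4.1. A critical residual capacity

**Lemma 2.** *If none of (T1)–(T3) holds, there are integers $j,h\ge0$ with $j+h\le K-2$ such that $C:=B-ju-h\ell$ satisfies*

$$\max\{u,2\ell\}\le C<u+\ell\qquad\text{and}\qquad C+c>u. \tag{12}$$

*Proof.* Let $\rho=B-K\ell$. The failure of (T1) means $(K-1)(u-\ell)>\rho$. In particular, $u>\ell$.

If $u<2\ell$, take $j=\lfloor\rho/(u-\ell)\rfloor\le K-2$ and $h=K-2-j$. Then $C=2\ell+\rho-j(u-\ell)$, so $u<2\ell\le C<u+\ell$.

If $u\ge2\ell$, then for any $j$ with $(j+1)u\le B$ we can choose $h\ge0$ such that

$$C=u+\big((B-(j+1)u)\bmod\ell\big).$$

The choice $j=0$ satisfies (12) unless $c=0$ and $\ell$ divides $B-u$. In that case, $B>2u$ because (T3) fails, and $\ell$ does not divide $u$ because (T2) fails. So $\ell$ does not divide $B-2u$, and $j=1$ satisfies (12).

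In all cases $B\ge(j+h+2)\ell$, which gives $j+h\le K-2$. □

### 4.2. A chain of overlapping tasks

**Theorem 4.** *Suppose that none of (T1)–(T3) holds. For every $m\ge2$, there is a feasible instance of $\Pi$ with at most $2m+K-1$ tasks and data of magnitude $O(m)$, all of whose solutions have denominator at least $2^m$.*

*Proof.* Take $j,h,C$ from Lemma 2, and put

$$g=u+\ell-C,\qquad \gamma=g/\alpha.$$

By (12), $1\le g<\alpha$, so $0<\gamma<1$. We use negative times for symmetry; an integer translation removes them. The instance has three groups of tasks.

- There are $j$ *blocking* tasks, with window $[-m,m]$ and requirement $2m\beta$.
- There are $h$ *long* tasks. The $k$th has window $[-3^km,3^km]$ and requirement $3^{k-1}m(4\beta+2\alpha)$.
- There are $2m+1$ *chain* tasks $s=-m,\dots,m$. Task $s$ has window $[s-1,s+1]\cap[-m,m]$.

The requirements of the chain tasks are

$$W_0=2\beta-g,\qquad W_m=g,\qquad W_{-m}=\alpha-g,$$

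$$W_s=\beta,\qquad W_{-s}=\beta+\alpha-g\qquad(1\le s<m).$$

For $1\le s\le m$, let $Z_s=[s-1,s[$ and $Z_{-s}=[-s,-s+1[$. For $s$ of either sign, exactly two chain tasks can receive energy in $Z_s$: the *outer* task $s$, and its neighbour nearer to $0$, the *inner* task.

*The instance is feasible.* Run the blocking tasks at rate $u$. Run the $k$th long task at rate $\ell$ on $[-3^{k-1}m,3^{k-1}m[$ and at rate $u$ on the rest of its window. Outside $[-m,m[$, at most one long task runs at rate $u$, so the total rate is at most $u+h\ell\le B$. Inside this interval, capacity $C\ge u$ remains for the chain.

For $1\le s\le m$, put $x_s=\gamma^{m+1-s}$ and $x_{-s}=1-x_s$. In each $Z_s$, run the outer task at rate $\ell$ for a time $x_s$, at the end of $Z_s$ farther from $0$. Run the inner task at rate $C-\ell\in[\ell,u]$ during that time, and at rate $u$ in the rest of $Z_s$.

No task is preempted. In $Z_s$, the outer task receives $\alpha x_s$ and the inner task receives $\beta-gx_s$. All requirements are met, because

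$$\alpha x_m=g,\qquad \alpha x_s=gx_{s+1}\ \ (1\le s<m),\qquad x_s+x_{-s}=1.$$

*Every solution leaves at most $C$ to the chain.* The blocking tasks must run at rate $u$ almost everywhere in $[-m,m]$. If the $k$th long task started after $-m$ or ended before $m$, its duration would be less than $3^km+m\le4\cdot3^{k-1}m$, which is too short for its requirement. So each long task uses at least $\ell$ throughout $[-m,m[$. Hence the chain tasks use at most $C$ almost everywhere.

*The start time of task 1 is forced.* Consider any solution. Let $y_{in}(t)$ and $y_{out}(t)$ be the rates at which the inner and outer tasks receive energy. We claim that, almost everywhere in $[-m,m[$,

$$y_{in}(t)+\gamma\,y_{out}(t)\le\beta. \tag{13}$$

If the outer task is inactive, this is clear. If the inner task is inactive, the left-hand side is at most $\gamma\beta<\beta$. If both are active and the outer task has rate $b\ge\ell$, the left-hand side is at most

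$$C-b+c+\gamma(b+c)=\beta-(1-\gamma)(b-\ell).$$

This proves the claim. It also shows that equality holds in exactly two situations: the inner task has rate $u$ and the outer task is inactive, or their rates are $C-\ell$ and $\ell$.

Multiply (13) by $\gamma^{|s|-1}$, integrate over $Z_s$ and sum over $s\ne0$. We obtain

$$\sum_{s=-m}^m\gamma^{|s|}W_s\le2\beta\sum_{s=1}^m\gamma^{s-1}. \tag{14}$$

The solution constructed above satisfies (13) with equality, so the two sides of (14) are equal. They do not depend on the solution. Therefore *every* solution satisfies (13) with equality almost everywhere.

For $s\ge1$, let $x'_s$ be the time during which task $s$ is active in $Z_s$. By the description of the equality cases, the energy constraints read $\alpha x'_m=g$ and $\alpha x'_s+\beta-gx'_{s+1}=\beta$ for $1\le s<m$. Hence $x'_1=\gamma^m$. As the inner task of $Z_2$, task 1 is active almost everywhere in $[1,2[$. It is not preempted, so

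$$st_1=1-\gamma^m.$$

In lowest terms, $\gamma$ has a denominator $q\ge2$, and $st_1$ has denominator $q^m\ge2^m$. Finally, the number of tasks is $2m+1+j+h\le2m+K-1$. □

Example 1 is this instance, translated by 2, for $m=2$, $j=h=0$ and $\gamma=1/2$.

## 5. Consequences for the MILP formulations

We now return to arbitrary $a\ge1$. A time-indexed formulation with step $1/q$ represents the solutions whose start and end times lie in $\frac1q\mathbb Z$ and whose real-valued rates are constant between grid points. It is *exact for* $\Pi$ if it represents an optimal solution of every feasible instance of $\Pi$.

**Theorem 5.** *Let $\Pi=(B,\ell,u,a,c)$ be a configuration; in particular, $\ell\ge1$ and $c\ge0$.*

1. *If one of (T1)–(T3) holds, then $D_\Pi(n)\le f(u)^3$ for all $n$, and some step depending only on $\Pi$ is exact for $\Pi$.*
2. *Otherwise, $D_\Pi(n)=2^{\Theta(n)}$. Moreover, for every integer $q\ge2$, some feasible instance with $O(\log q)$ tasks has no solution with step $1/q$.*

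*Proof.* The first bound follows from Theorems 1–3. Take $q=\operatorname{lcm}(1,\dots,f(u)^3)$ and an optimal solution of denominator at most $f(u)^3$. Averaging each rate between consecutive grid points preserves (1)–(5) and the consumption, since $f$ is affine on $[\ell,u]$.

The second statement follows from Proposition 1 and Theorem 4, with $m=\lfloor\log_2q\rfloor+1$ for its last part. □

Table 2 evaluates the conditions for $B=10$, the capacity used in the experiments of [9]. It describes the worst case for each configuration, and makes no claim about the particular instances tested there.

| $\ell$ | $c=0$ | $c>0$ |
|---|---|---|
| 1 | none | $2,\dots,10$ |
| 2 | $3,5,7,9$ | $3,\dots,10$ |
| 3 | $4,5,6,8,9$ | $4,\dots,10$ |
| 4 | $7,8,9$ | $7,\dots,10$ |
| 5 | $6,7,8,9$ | $6,\dots,10$ |
| $6,\dots,10$ | none | none |

*Table 2: Values of $u$ for which no fixed step is exact when $B=10$*

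Event-based formulations need no grid, but the same construction affects the precision with which they must be solved.

**Corollary 1.** *Suppose that none of (T1)–(T3) holds. For every $m\ge2$, there is an infeasible instance of $\Pi$, with at most $2m+K-1$ tasks and data of magnitude $O(m)$, that becomes feasible when one energy requirement is decreased by at most $2^{-m}$ if $\gamma\le 1/2$, and in general by $\gamma^m$. Here $\gamma<1$ is the constant of Section 4.2, which depends only on $\Pi$.*

*Proof.* In the instance of Theorem 4, increase $W_m$ by one. Then (14) is violated, so the instance is infeasible. In the solution constructed there, keep the values $x_{-s}$ and replace $x_s$ by $\gamma^{m-s}(g+1)/\alpha\le1$ for $s\ge1$. All constraints hold, except that task 0 lacks $g\gamma^{m-1}/\alpha=\gamma^m$ units of energy. □

For the configuration of Example 1 and $m=20$, this gives an infeasible instance with 41 tasks, horizon 40 and requirements at most 5. It admits a schedule whose only violation is smaller than $10^{-6}$.

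## 6. Conclusion and further research

We have determined when the CECSP with identical furnaces, a positive minimum rate and an efficiency function $ab+c$ with $c\ge0$ can be discretized without loss. The required denominators are either bounded independently of the number of tasks or exponential in it, and three arithmetic conditions decide between the two cases. The lower bound also applies to the general CECSP, already for $B=4$ with $f(b)=b$, and for $B=2$ with $f(b)=b+1$.

Two cases remain open. For $c<0$, the objective favours short tasks, and the averaging argument of Theorem 1 no longer preserves optimality. For several types of furnaces, a single type violating all of (T1)–(T3) already forces exponential denominators, while Theorem 2 gives a family with bounded ones. A complete classification for this case would be of interest.
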